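# Quadrangle Inequalities Without Monotonicity: Two Negative Items Encode (min,+) Multiplication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yao showed that the interval recurrence for optimal binary trees can be solved in $O(n^2)$ time if its increment function $w$ satisfies the quadrangle inequalities and is monotone. We ask how much monotonicity is needed. Call an item *negative* if appending it to an interval can lower $w$. With one negative item, quadratic time still suffices. With two, computing the cost table is as hard as (min,+) multiplication of arbitrary matrices of order $\Theta(n)$, even though every quadrangle inequality holds. For polynomially bounded integer weights, this case therefore has the same time exponent as the recurrence with no hypothesis at all. Computing only the final optimum is as hard as finding a minimum-weight triangle on $\Theta(n/\log n)$ vertices.

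We also show that Yao's bound is optimal under her own hypotheses when $w$ is accessed entry by entry. The final optimum alone requires reading $\Omega(n^2)$ entries, and $\Omega(n^2/\log^2 n)$ entries if they are polynomially bounded integers.

## 1. INTRODUCTION.

A speed-up theorem invites two questions: whether its hypotheses can be relaxed, and whether its time bound can be lowered. Generalizing Knuth's algorithm for search trees [6], Yao [11] reduced the time for a class of interval recurrences from $O(n^3)$ to $O(n^2)$. She assumed the *quadrangle inequalities* and *monotonicity*, and observed that her main lemma fails without the latter. This leaves open whether the running time also depends on it.

One might expect improvement on both counts. For one-dimensional recurrences, the quadrangle inequalities alone give linear time [5][7][10], so that most of the weights are never read. These algorithms rest on matrix searching [1], and Bein, Golin, Larmore and Zhang [3] derived Yao's speed-up from the same principle.

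We show that the interval recurrence behaves differently. The quadratic bound survives if monotonicity fails at one item (*Theorem 1*, a simple application of known tools). If it fails at two items, the recurrence can multiply arbitrary matrices over (min,+) (*Theorem 2*, our main result). Its final value alone can then give the minimum weight of a triangle in an arbitrary graph (*Theorem 3*). For comparison, the best bound we know for (min,+) multiplication of polynomially bounded integers is $O(n^{2.9964})$, obtained by Saha and Ye [8] after the breakthrough of Alman and Vassilevska Williams. Finally, *Theorem 4* gives an unconditional quadratic lower bound in the monotone case.

The closest hardness results we know are those of Alman, Turok, Yu and Zhang [2]. In their interval recurrences the weights may depend on the division point, and no quadrangle inequality is imposed. Chen [4] studies matrix products and one-dimensional recurrences in which a few quadrangle inequalities fail, and obtains running times that grow gradually with the number of failures. In our instances none of these inequalities fails, and the whole loss occurs at the second negative item.

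## 2. NEGATIVE ITEMS.

Consider $n$ *items* in a row, delimited by *cuts* $0,1,\dots,n$. For $i<j$, the interval $(i,j)$ consists of the $j-i$ items between cuts $i$ and $j$. An *increment function* $w$ on intervals defines a *cost function* $c$ by

$$c(i,i+1)=0,\qquad c(i,j)=w(i,j)+\min_{i<k<j}\big(c(i,k)+c(k,j)\big)\quad\text{for } j-i\ge2. \tag{1}$$

This is the recurrence of [11] with the first index shifted by one. The value $c(i,j)$ is the least cost of a binary tree whose leaves are the items of $(i,j)$, where each internal node pays $w$ of its interval. Arithmetic operations have unit cost.

The *quadrangle inequalities (QI)* are

$$w(i,j)+w(i',j')\le w(i',j)+w(i,j')\qquad\text{for } i\le i'<j\le j'. \tag{2}$$

It suffices to check them for $i'=i+1$ and $j'=j+1$. A matrix is *Monge* if the same inequality holds for all rows $i\le i'$ and columns $j\le j'$. An item is *negative* if appending it to some adjacent interval decreases $w$. Thus $w$ is monotone under inclusion exactly when no item is negative.

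We use the following result [11, Theorem 1 and Lemma 2.1]: *if $w$ satisfies QI and is monotone, then $c$ satisfies QI and can be computed in time $O(n^2)$.*

**Example 1.** Give each item a real weight, and let $w$ be the total weight of an interval. Then QI holds with equality, and the negative items are those of negative weight. For the weights $-3,1,1$ we get $c(0,2)+c(1,3)=0$ and $c(1,2)+c(0,3)=-3$. So one negative item already destroys the QI of $c$. The time bound, however, survives.

**Theorem 1.** If $w$ satisfies QI and has at most one negative item, then $c$ can be computed in time $O(n^2)$.

*Proof.* We use on-line matrix searching [5][7], in the following form. If $M$ satisfies QI and has constant-time access, then the values $F(j)=\min_{0\le k<j}(D(k)+M(k,j))$ for $j=1,\dots,r$ can be reported in order in total time $O(r)$. This holds even if each $D(k)$ with $k\ge1$ is supplied only after $F(k)$ is reported. As in [3], we apply it along rows and columns.

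Let $(v-1,v)$ be the negative item. Yao's theorem gives $c$ on the subintervals of $(0,v-1)$ and of $(v,n)$, and both tables satisfy QI. For any other interval with at least two items we have $i<v\le j$ and $c(i,j)=w(i,j)+\min(E(i,j),F(i,j))$, where

$$E(i,j)=\min_{i<k<v}\big(c(i,k)+c(k,j)\big),\qquad F(i,j)=\min_{v\le k<j}\big(c(i,k)+c(k,j)\big).$$

An empty minimum is $\infty$. For fixed $i$, computing $F(i,\cdot)$ is an on-line problem whose matrix is the right-hand table. For fixed $j$, computing $E(\cdot,j)$ is the mirror image of one, with the left-hand table.

Keep one process for each row and one for each column. Visit $i=v-1,\dots,0$, and for each $i$ visit $j=v,\dots,n$. Each process has the values it needs by the time it is consulted. There are $O(n)$ processes, and each takes time $O(n)$. ∎

## 3. TWO NEGATIVE ITEMS AND MATRIX MULTIPLICATION.

Write $(A\otimes B)(s,t)=\min_y(A(s,y)+B(y,t))$.

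**Theorem 2.** Let $A,B$ be $m\times m$ integer matrices with entries of magnitude at most $U$, a positive integer. In time $O(m^2)$ one can construct an increment function on $O(m)$ items that satisfies QI and has at most two negative items, such that each entry of $A\otimes B$ equals a specified entry of $c$ minus a known number. The values of the increment function are integers of magnitude $Um^{O(1)}$.

The proof needs two lemmas. The first makes a large submatrix of $c$ satisfy the *inverse* quadrangle inequalities strictly. A familiar device then applies: any matrix with small entries is the sum of that submatrix and a Monge matrix. The second lemma lets us add the Monge matrix and control the top of the tree.

**Example 2.** Let $N=2^d$ satisfy $5m<N\le10m$, and put

$$v=20m,\qquad \varepsilon=\frac1{10v^2},\qquad z_t=21m+3N+2+3t\quad(1\le t\le m).$$

Number the cuts from $-z_m$ to $z_m$. The items $(v-1,v)$ and $(-v,-v+1)$ are *special* and have mass $-v$. All other items are *ordinary* and have mass 1. Let $\lambda(I)$ be the total mass of an interval $I$. Define

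$$\theta_k=\begin{cases}0.1-\varepsilon|k|&\text{if } |k|\le v-2,\\ 0&\text{if } |k|\in\{v-1,v\},\\ 0&\text{if } |k|>v\text{ and }|k|\equiv1\pmod 3,\\ 1&\text{otherwise.}\end{cases}$$

Let $w=\lambda$ on intervals of three or more items, and let

$$w(k-1,k+1)=\lambda(k-1,k+1)+\theta_k,\qquad w(k-1,k)=\lambda(k-1,k)+1+\min(\theta_{k-1},\theta_k).$$

The function $\lambda$ satisfies QI with equality. For $w-\lambda\ge0$, the only adjacent inequalities that can have a nonzero left side are $\theta_{k-1}+\theta_k\le1+\min(\theta_{k-1},\theta_k)$. These hold because $0\le\theta_k\le1$. Appending an ordinary item raises $\lambda$ by 1 and lowers $w-\lambda$ by at most 1. Hence $w$ satisfies QI, and only the special items can be negative.

**Lemma 3.1.** In *Example 2* there are functions $f_1,f_2$ such that

$$c(y,z_t)=18\varepsilon\,yt+f_1(y)+f_2(t)\qquad\text{for } |y|\le m,\ 1\le t\le m.$$

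The root of every optimal tree for $(y,z_t)$ divides it at a cut strictly between $m$ and $z_1$.

The mechanism is as follows. The special item absorbs a fixed number of neighbors, which it may take from either side. The remaining items form groups of four on its left and groups of three on its right, and the number of groups is fixed. Lengthening the interval at either end therefore shifts the absorbed stretch to the right. The terms in $\varepsilon$ put a concave charge on its position.

We first analyze the construction with $\varepsilon$ replaced by 0. *Facts A–C* concern this case, and only subintervals of $(-m,z_m)$, which contain at most one special item. Call a pair $(k-1,k+1)$ *cheap* if $k>v$ and $k\equiv1\pmod3$.

Let $h(\ell)=\ell(\ell+1)/2-0.8$. Add $h(-v)$ to the cost of every tree containing the special item, and let $c^*$ be the adjusted optimal cost. It obeys the recurrence in (1), with initial value $h(-v)$ at the special item.

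**Fact A.** Let $I$ contain the special item, and let $\ell=\lambda(I)$.

1. If $\ell\le3$, then $c^*(I)=h(\ell)$. If $\ell\le2$, every internal node of an optimal tree contains the special item.
2. If $\ell=4$, then $c^*(I)\ge8.2$, with equality exactly when $I$ ends in a cheap pair. In that case every optimal tree splits off this pair at the root.

*Proof.* Use induction on the number of items; the claim holds for the special item alone. Suppose the root splits off an interval $J$ of $r$ ordinary items. The best such tree costs

$$\ell+h(\ell-r)+c(J)=h(\ell)+c(J)-\sum_{s=1}^{r-1}(\ell-s).$$

The choice $r=1$ is always available and gives $h(\ell)$. A tree for $J$ has $r-1$ internal nodes, each costing at least 2. Hence $r\ge2$ is no better when $\ell\le3$, and is strictly worse when $\ell\le2$.

Now let $\ell=4$, so that $h(\ell)=9.2$. If $r\ge3$, then $c(J)\ge3+2(r-2)$, which is at least the subtracted sum. If $r=2$, the cost is $8.2+\theta_k$, where $k$ is the center of $J$. For an ordinary pair, $\theta_k=0$ exactly when the pair is cheap. ∎

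We define three kinds of *tiles*.

- A *left tile* is an interval of four items to the left of the special item.
- A *middle tile* contains the special item, has mass 4, and ends in a cheap pair.
- A *right tile* is an interval of three items to the right of the special item that contains a cheap pair.

**Fact B.** $c^*(I)\ge3.2\lambda(I)-4.6$, with equality exactly when $I$ is a tile.

*Proof.* Let $\ell=\lambda(I)$, and suppose first that $\ell\le4$. If $I$ contains the special item, use *Fact A* and the identity $h(\ell)-(3.2\ell-4.6)=(\ell-2.7)^2/2+0.155$. Otherwise the values are as follows.

| $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $3.2\ell-4.6$ | $-1.4$ | $1.8$ | $5$ | $8.2$ |
| $c^*$ on the left | $0$ | $2.1$ | $5.1$ | $8.2$ |
| $c^*$ on the right | $0$ | $\ge2$ | $5$ for a tile, else $6$ | $\ge9$ |

The last entry uses the fact that the pairs centered at $k$ and $k+2$ cannot both be cheap.

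For $\ell\ge5$, induction on the number of items gives $c^*(I)\ge5+3.2\ell-9.2>3.2\ell-4.6$. ∎

**Fact C.** For every integer $e\ge0$,

$$c^*(I)\ge(3.2+e)\lambda(I)-4.6\cdot2^e.$$

A tree attains this bound exactly when it has $2^e$ subtrees at depth $e$, each of them an optimal tree for a tile.

*Proof.* The case $e=0$ is *Fact B*. Let $e\ge1$. For a single item, $\lambda(I)\le1$, so the right side is smaller than for $e=0$ and the inequality is strict. Otherwise, add the bounds for $e-1$ at the two children, and use $w(I)\ge\lambda(I)$. Equality requires equality at both children. Conversely, if both children attain their bounds, then $I$ has at least six items, so $w(I)=\lambda(I)$. ∎

*Proof of Lemma 3.1.* A partition of $(y,z_t)$ into $N$ tiles must have $\alpha$ left tiles, one middle tile, and $\beta=N-1-\alpha$ right tiles. Comparing masses gives $z_t-y-1-v=4\alpha+4+3\beta$, that is,

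$$\alpha=m+3t-y.$$

We check that this partition exists. We have $3\le\alpha\le5m\le N-1$. The left tiles end at the cut

$$a=y+4\alpha=4m+12t-3y,$$

and $0<a\le19m<v$. The middle tile ends at $a+v+5=z_t-3\beta$, which is congruent to 2 modulo 3. Hence the middle tile and all the right tiles end in cheap pairs.

By *Fact C* with $e=d$, the optimal trees for $\varepsilon=0$ are exactly the complete trees over these $N$ tiles, with an optimal tree on each tile. The only optimal tree on a left tile divides it into two pairs. By *Fact A*, the only ordinary pair used in the middle tile is the cheap one. So among the pairs with center $|k|\le v-2$, all these trees use exactly those with $k=y+1,y+3,\dots,a-1$.

Now restore $\varepsilon$. The tree costs were multiples of $0.1$, and each falls by less than $\varepsilon v^2=0.1$. Hence no other tree becomes optimal. The optimal cost falls by

$$\varepsilon\sum_{k=y+1,\,y+3,\,\dots,\,a-1}|k|=\frac{\varepsilon(a^2-y^2)}4+(\text{a function of } y),$$

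where the last term corrects for the negative values of $k$. The cost for $\varepsilon=0$ is affine in $y$ and $t$, and the mixed term of $-\varepsilon a^2/4$ is $18\varepsilon yt$. This proves the formula.

Each child of the root contains $N/2$ tiles, hence more than $7m$ items. Since $y\ge-m$ and $z_t-z_1<3m$, the root divides where claimed. ∎

We turn to the second lemma. Let $w_0$ satisfy QI on $n$ items, with cost function $c_0$. Divide the *cuts* into nonempty runs called *blocks*, numbered consecutively, and let $\sigma(i)$ be the number of the block containing $i$. Let $\nu(i,j)$ count the blocks $s$ with $\sigma(i)<s<\sigma(j)$. Call $(i,j)$ *long* if $\nu(i,j)\ge1$, and *short* otherwise.

Let $g$ be a function on long intervals that is Monge on each pair of blocks. No relation between different pairs of blocks is required. Choose $H\ge1$ bounding $|w_0|$ and $|g|$, and define

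$$w(i,j)=\begin{cases}w_0(i,j)&\text{if $(i,j)$ is short},\\ g(i,j)+4H\,\nu(i,j)\,(j-i+2n^3)&\text{if $(i,j)$ is long}.\end{cases}\tag{3}$$

**Lemma 3.2.** The function (3) satisfies QI, and each of its negative items is negative for $w_0$. If $\sigma(j)-\sigma(i)=2^d$ with $d\ge1$, then

$$c(i,j)=\Gamma+\min\Bigg(\sum_{e=1}^{d}\ \sum_{\substack{0\le s<2^d\\ 2^e\mid s}}g(k_s,k_{s+2^e})+\sum_{0\le s<2^d}c_0(k_s,k_{s+1})\Bigg).\tag{4}$$

Here $k_0=i$, $k_{2^d}=j$, every other $k_s$ ranges over block $\sigma(i)+s$, and

$$\Gamma=4H\sum_{e=1}^d(2^e-1)\big(j-i+2^{d-e+1}n^3\big).$$

The root of every optimal tree divides $(i,j)$ in block $\sigma(i)+2^{d-1}$.

We call the intervals at which $g$ is evaluated in (4) the *skeleton*.

*Proof.* Write $w=\bar g+4Hu$, where $u(i,j)=\nu(i,j)(j-i+2n^3)$ and $|\bar g|\le H$. For any function $f$, let

$$\Delta f=f(i,j+1)+f(i+1,j)-f(i,j)-f(i+1,j+1).$$

We have $\Delta\nu\ge0$, since $\nu$ is a convex function of $\sigma(j)-\sigma(i)$. Moreover,

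$$\Delta u=(j-i+2n^3)\,\Delta\nu+\nu(i,j+1)-\nu(i+1,j).$$

*Case A).* $\nu(i,j+1)>\nu(i+1,j)$. Then $\Delta u\ge1$ and $\Delta\bar g\ge-4H$, so $\Delta w\ge0$.

*Case B).* $\nu(i,j+1)=\nu(i+1,j)$. Then all four values of $\nu$ agree, and $\Delta u=0$. Either all four intervals are short, or all are long and join the same two blocks. In both cases $\Delta\bar g\ge0$.

This proves QI. Next, append an item to an interval. If the result is short, $w$ changes as $w_0$ does. If it is long, $u$ rises by at least 1 while $\bar g$ falls by at most $2H$. So no new negative item appears.

To prove (4), write the cost of a tree as $8Hn^3\sum\nu$ plus a remainder, where the sum is over its internal nodes. The remainders of two trees differ by at most $2Hn+4Hn^3<8Hn^3$. An optimal tree must therefore minimize $\sum\nu$.

Consider one of the $2^d-1$ blocks counted by $\nu(i,j)$. The nodes that count it form a path from the root, ending at a node that divides inside this block. Different blocks give different end nodes. Thus $\sum\nu$ is the sum of the levels of $2^d-1$ distinct nodes, with the root on level 1. It is least exactly when these nodes fill the top $d$ levels.

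In that case their division points, read from left to right, are $k_1,\dots,k_{2^d-1}$, one from each block. The top $d$ levels form the skeleton, and everything below is short. For each $e$, the $2^{d-e}$ skeleton intervals $(k_s,k_{s+2^e})$ partition $(i,j)$ and have $\nu=2^e-1$. Hence the terms $4Hu$ add up to $\Gamma$ for every choice of the $k_s$. ∎

*Proof of Theorem 2.* Let $w_0$ be the function of *Example 2* multiplied by $U/\varepsilon$. It is integral, and there are at most $108m+4$ items. Put $x_s=-z_{m+1-s}$, so that $x_1<\dots<x_m$.

By *Lemma 3.1* and the symmetry of the example, $c_0(y,z_t)=18Uyt$ and $c_0(x_s,y)=18Usy$, up to terms depending on one variable only. All these values can be computed in time $O(m^2)$ by two applications of *Theorem 1*.

Take the five blocks

$$X=[x_1,x_m],\quad [x_m+1,\,0],\quad Y=[1,m],\quad [m+1,\,z_1-1],\quad Z=[z_1,z_m].$$

For $y\in Y$, set

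$$g(x_s,y)=A(s,y)+w_0(x_s,y)-c_0(x_s,y),$$
$$g(y,z_t)=B(y,t)+w_0(y,z_t)-c_0(y,z_t).$$

Up to terms in one variable, these are $A(s,y)-18Usy$ and $B(y,t)-18Uyt$. They are Monge because $18U\ge4U$. Every other cut of $X$ or $Z$ copies the row or column of the nearest $x_s$ or $z_t$ on its left, which preserves the Monge property. Let $g=0$ on all other pairs of blocks, and define $w$ by (3).

Apply (4) to $(x_s,z_t)$ with $d=2$, and fix $k_2=y$. By *Lemma 3.1*, the optimal division points for $c_0(x_s,y)$ and $c_0(y,z_t)$ lie in the second and fourth blocks. Minimizing over $k_1$ and $k_3$ therefore contributes exactly $c_0-w_0$ for each of these two intervals. What remains is

$$c(x_s,z_t)=\Gamma+\min_{1\le y\le m}\big(A(s,y)+B(y,t)\big),\tag{5}$$

where $\Gamma$ is a known affine function of $z_t-x_s$. ∎

**Corollary.** For polynomially bounded integer inputs, the following three problems have the same infimum of time exponents:

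- (min,+) multiplication of $n\times n$ matrices;
- computing $c$ for an arbitrary $w$;
- computing $c$ when $w$ satisfies QI and has at most two negative items.

*Proof.* *Theorem 2* reduces the first problem to the third, which is a special case of the second. Valiant's method [9], in its (min,+) form [12], solves (1) in time $O(n^\tau)$ whenever (min,+) multiplication takes time $O(n^\tau)$ with $\tau>2$. ∎

## 4. THE COST OF A SINGLE OPTIMAL TREE.

*Theorem 2* uses many entries of $c$. We now show that the difficulty remains when only $c(0,n)$ is wanted.

**Theorem 3.** Let $A,B,C$ be $m\times m$ integer matrices, $m\ge2$, with entries of magnitude at most $U$. In time $O(m^2\log^2m)$ one can construct a number $\gamma$ and an increment function on $n=O(m\log m)$ items such that

$$c(0,n)=\gamma+\min_{s,y,t}\big(A(s,y)+B(y,t)+C(s,t)\big).$$

The increment function satisfies QI, has at most two negative items, and takes integer values of magnitude $Um^{O(1)}$.

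We must add the third matrix without using a third negative item. To make room, we *pad* an instance with copies of its first item on the left and copies of its last item on the right. A new interval gets the value of the old interval obtained by identifying each copy with its original. Padding preserves (2), because this identification is a nondecreasing map on items. It creates no negative item, since appending a copy changes no value.

The next two lemmas share the following setting. An integer function $w_0$ satisfies QI on cuts $0,\dots,n_0$, and $2\le r\le n_0/2$. The first $r$ cuts are $p_1<\dots<p_r$, the last $r$ are $q_1<\dots<q_r$, and the others are *central*. Neither $(p_1,p_r)$ nor $(q_1,q_r)$ contains a negative item. Put

$$\hat c_0(a,b)=\min_{k\text{ central}}\big(c_0(p_a,k)+c_0(k,q_b)\big).$$

Let $G$ be an $r\times r$ integer matrix, and let the integer $V\ge1$ bound $|G|$ and $|w_0|$. We say that an instance *realizes* $G$ if it satisfies QI, has no more negative items than $w_0$, and has total optimal cost

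$$\gamma+\min_{a,b}\big(\hat c_0(a,b)+G(a,b)\big)$$

for a known $\gamma$. In both lemmas, if $n$ is the new number of items, the construction takes time $O(n^2)$ and produces integers of magnitude $Vn^{O(1)}$.

**Lemma 4.1.** A Monge matrix $G$ can be realized with $n_0+6$ items.

*Proof.* Pad with two items on the left and four on the right. Take nine blocks: $\{-2\}$, $\{-1\}$, the $p_a$, the central cuts, the $q_b$, and the last four cuts singly. Set

$$g(p_a,q_b)=G(a,b)-c_0(-1,p_a)-c_0(q_b,n_0+1),$$

and $g=0$ elsewhere. Yao's algorithm computes the subtracted terms, since their intervals contain no negative item. Apply (4) with $d=3$. The interval $(k_2,k_4)=(p_a,q_b)$ belongs to the skeleton, and the subtracted terms cancel $c_0(k_1,k_2)$ and $c_0(k_4,k_5)$. Minimizing over $k_3$ gives $\hat c_0(a,b)$. ∎

**Lemma 4.2.** Every matrix $G$ can be realized with $n_0+O(r\log r)$ items. For fixed $w_0$ and $V$, the number $\gamma$ is independent of $G$, and each value of the new increment function depends on at most one entry of $G$.

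*Proof.* We give each row of $G$ its own skeleton by sliding a window along the blocks. Let $N$ be a power of two with $8r\le N<16r$. For $1\le a\le r$, put

$$\alpha_a=N/2+2a-2,\qquad \beta_a=N-1-\alpha_a.$$

Then $N/2\le\alpha_a<N$ and $N/4<\beta_a<N/2$, and $\beta_a$ is odd.

*The blocks.* The central cuts form block 0. Block $-1-2e$ is called $L_e$, for $0\le e\le\alpha_r$. Block $1+2e$ is called $R_e$, for $0\le e\le\beta_1$. The other blocks of even number between them are single cuts. We take $L_0=\{p_1,\dots,p_r\}$ and $R_0=\{q_1,\dots,q_r\}$, and give $p_a$ the *label* $a$. All further cuts are supplied by padding.

For $e\ge1$, let $\pi(e)$ be the largest power of two not exceeding $e$, and let $e'=e-\pi(e)$.

- $L_e$ has one cut labelled $a$ for each $a$ with $\alpha_a\equiv e\pmod{\pi(e)}$, in increasing order of label.
- $R_e$ has one cut labelled $a$ for each $a$ with $\beta_a\equiv e\pmod{\pi(e)}$, in decreasing order of label.
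- A block that would be empty gets one cut labelled 0.

On each side, a label $a\ge1$ occurs at most once for each value of $\pi(e)$. Hence $O(r\log r)$ cuts are added. The $\alpha_a$ are distinct modulo $N/2$, and the $\beta_a$ are distinct modulo $N/4$. So each $L_e$ with $e\ge N/2$ and each $R_e$ with $e\ge N/4$ is a single cut. In particular, $L_{\alpha_a}$ and $R_{\beta_a}$ are single cuts labelled $a$. Let the *window* $W_a$ be the interval between them. The block numbers of its ends differ by $2N$, so (4) will apply to it.

*The function $g$.* Call the pairs $(L_e,L_{e'})$ and $(R_{e'},R_e)$ *links*. Let $S=25Vn^2$, where $n$ is the present number of items.

- On every link except $(R_0,R_1)$, let $g$ be $S$ times the squared difference of the labels.
- Between $q_b$ and the cut of $R_1$ labelled $a$, let $g=4Vab$.
- On $(L_0,R_0)$, let $g(p_a,q_b)=G(a,b)-4Vab-c_0(-1,p_a)-c_0(q_b,n_0+1)$.
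- Elsewhere, let $g=0$.

Matrices of the first kind are Monge because both blocks order their labels in the same way. The second is Monge because the labels of $R_1$ decrease. The third is Monge because $|G|\le V$. Let $w_1$ be given by (3), with cost function $c_1$.

*The cost of a window.* The skeleton of $W_a$ contains an interval from $L_0$ to $R_0$. It uses the link $(L_e,L_{e'})$ exactly when $e\le\alpha_a$ and $\alpha_a\equiv e\pmod{\pi(e)}$. In that case $L_e$ contains the label $a$. So does $L_{e'}$, since either $e'=0$ or $\pi(e')$ divides $\pi(e)$.

The same holds on the right, with $\beta_a$ in place of $\alpha_a$, for links with $e'>0$. A right link with $e'=0$ is used only when the power of two $e$ divides $\beta_a$. As $\beta_a$ is odd, the only link used at $R_0$ is $(R_0,R_1)$. Thus choosing the label $a$ wherever it occurs makes all the squared terms in (4) vanish.

The other terms inside the minimum total at most $12Vn^2$ in absolute value. By the choice of $S$, the squares therefore vanish in every optimal choice.

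The links indexed by $\alpha_a,\alpha_a',\alpha_a'',\dots$ are all used, and they connect $L_{\alpha_a}$ to $L_0$. Similarly, used links connect $R_{\beta_a}$ to $R_1$. An optimal choice must therefore take $p_a$ in $L_0$ and the label $a$ in $R_1$. The choice of $q_b$ is free, and the terms $\pm4Vab$ cancel. We obtain

$$c_1(W_a)=\rho_a+\min_b\big(\hat c_0(a,b)+G(a,b)\big).\tag{6}$$

Here $\rho_a$ consists of $\Gamma$ and the terms $c_0(k_s,k_{s+1})$ lying to the left of cut $-1$ or to the right of cut $n_0+1$. On either side these intervals contain only copies, so $w_0$ is constant there. Their trees have in total as many internal nodes as there are items, less the number of intervals. Hence $\rho_a$ is a known number, independent of the choices.

*The choice of a window.* The first $4r-3$ cuts run from $L_{\alpha_r}$ to $L_{\alpha_1}$, and the last $4r-3$ run from $R_{\beta_r}$ to $R_{\beta_1}$. Neither run spans a negative item. The window $W_a$ joins the cuts of rank $u_a=4(r-a)+1$ in the two runs. Its optimal division point is in block $\beta_a-\alpha_a=3-4a$, which lies strictly between the runs. So, defining $\hat c_1$ with respect to these runs,

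$$\hat c_1(u_a,u_a)=c_1(W_a)-w_1(W_a).$$

Apply *Lemma 4.1* to $w_1$ with the Monge matrix $G_1(u,\tilde u)=T(u-\tilde u)^2+\kappa(u)$. Here $\kappa(u_a)=w_1(W_a)-\rho_a$, and $\kappa(u)=T$ for all other $u$. Take $T=Vn^{O(1)}$ larger than twice an upper bound on $\max|\hat c_1|+\max_a|\kappa(u_a)|$. The minimum is then attained at some $u=\tilde u=u_a$, and by (6) the resulting instance realizes $G$.

The constants $S$ and $T$ and both values of $H$ can be fixed from $V$ and the dimensions alone. The entry $G(a,b)$ then affects only the value at $(p_a,q_b)$. ∎

*Proof of Theorem 3.* Apply *Lemma 4.2* to the instance of *Theorem 2* with $r=3m-2$, so that the first and last $r$ cuts are $X$ and $Z$. The optimal division point of $(x_s,z_t)$ lies in $Y$ and is therefore central. By (5), the corresponding entry of $\hat c_0$ is $(A\otimes B)(s,t)+\Gamma-w(x_s,z_t)$.

Give $G$ the value $C(s,t)-\Gamma+w(x_s,z_t)$ at this position. At all other positions give it a value $Um^{O(1)}$ large enough to exclude them from the minimum. ∎

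## 5. MONOTONE INCREMENT FUNCTIONS.

We return to Yao's hypotheses. Writing down the whole table takes quadratic time, but $c(0,n)$ alone might conceivably be found from a small part of $w$, as in one dimension. The next theorem rules this out.

**Theorem 4.** Consider algorithms that compute $c(0,n)$, $n\ge5$, by reading individual values of a function $w$ that is promised to be monotone and to satisfy QI.

(a) In the worst case, a deterministic algorithm reads at least $(n-3)(n-4)/2$ values, and a randomized algorithm with error at most $1/3$ reads $\Omega(n^2)$ values. This holds for integers of $O(n\log n)$ bits.

(b) For integers of magnitude $n^{O(1)}$, both kinds of algorithm read $\Omega(n^2/\log^2n)$ values in the worst case.

*Proof.* We use the standard fact that computing the OR, or the AND, of $M$ bits takes $M$ reads deterministically and $\Omega(M)$ reads with bounded error.

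(a) Let $r=n-2$. Take a bit $D(i,j)$ for each interval with $i\ge1$ and $i+2\le j\le r$, and let $D=0$ on the other intervals. There are $(n-3)(n-4)/2$ such bits. On cuts $0,\dots,r$ define

$$w_D(i,j)=(j-i)^2-D(i,j)+\sum_{i<k<j}r^{2k+2}.$$

The square satisfies each adjacent QI with slack 2, and it grows by at least 3 when an item is appended. The sum is monotone and satisfies QI with equality. Hence $w_D$ is monotone and satisfies QI.

Let $j-i\ge2$. A tree for $(i,j)$ whose root does not divide at $j-1$ pays the term $r^{2j}$ at least twice. The tree that always splits off the last item costs at most

$$r^{2j}+\frac{r}{r^2-1}\,r^{2j}+r^3<2r^{2j}.$$

So every optimal tree splits off the last item at each node, and $c_D(i,j)=\sum_{l=i+2}^{j}w_D(i,l)$.

Pad with one item on each side, and take the blocks $\{-1\},\{0\},[1,r-1],\{r\},\{r+1\}$. Let $\bar c$ be the cost function for $D=0$. Put $g(-1,k)=-\bar c(0,k)-\bar c(k,r)$ for $1\le k<r$, and $g=0$ elsewhere. Choose $H$ independently of $D$. By *Lemma 3.2*, the resulting function on $n$ items is monotone, satisfies QI, and has total optimal cost

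$$\Gamma-\max_{1\le k<r}\ \sum_l D(k,l).$$

This equals $\Gamma$ exactly when all the bits are zero. Each value of the function depends on at most one bit, and the claim follows.

(b) Apply *Lemma 4.2* with $w_0=0$, $V=1$, and $G$ an arbitrary $r\times r$ matrix of bits. Take $r=\Theta(n/\log n)$, and choose $n_0\ge2r$ so that there are $n$ items in all. There is no negative item, and the optimum is $\gamma$ plus the AND of the $r^2$ bits. Again each value depends on at most one bit. ∎

## 6. CONCLUDING REMARKS.

Yao's quadratic bound is optimal for increment functions read entry by entry, and it extends to one negative item. Extending it to two would give a quadratic algorithm for (min,+) multiplication. We close with some comments on the scope of these results.

1. *Theorems 2* and *3* are reductions, and give no unconditional superquadratic bound. They do not depend on $w$ taking negative values, since adding a constant to $w$ changes neither the hypotheses nor the optimal trees.

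2. Our hard instances have a nearly quadratic number of independent parameters. They give no lower bound for ordinary optimal search trees, or for the additive weights of *Example 1*, whose descriptions have linear size.

3. The logarithms in *Theorems 3* and *4(b)* come only from the labels in *Lemma 4.2*. A version of that lemma with $O(r)$ new items and polynomially bounded weights would remove them.
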